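# Optimal moment inequalities for coherent systems with nonnegative components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the moments of the lifetime of an arbitrary coherent system in terms of the means of its nonnegative components. Let $H(t)$ be the bound on the system reliability that Markov's inequality gives for independent components. We show that the supremum of the mean lifetime, over independent components with the given means, lies between $\sup_t tH(t)$ and $C\sup_t tH(t)$, where $C\approx 2.476$. The constant is best possible over the class of all systems, even when the means are equal. The upper bound remains valid if each component has a bounded conditional mean given the preceding ones, and it follows from a bound for all nondecreasing convex functions of the lifetime. For independent components we also characterize the integrable limit laws of lifetimes of systems whose Markov bounds converge. A constant-factor estimate holds for moments of order less than one. For orders greater than one and $n$ independent components with equal means, the worst factor has order $\log n$.

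*Key words and phrases:* coherent systems; order statistics; optimal moment bounds; hazard transform; increasing convex order.

## 1 Introduction

Sharp bounds for expected order statistics in terms of population moments go back to Moriguti (1953), Gumbel (1954) and Hartley and David (1954); see Rychlik (2001) for the later theory. For nonnegative populations the natural datum is the mean. Papadatos (1997, 2021) found the best bounds for $\mathbb E(X_{k:n})^\alpha$ in terms of the mean when the sample is iid (independent and identically distributed). The second paper also settles two cases with independent, non-identical components: the minimum, and the exponent $\alpha=n+1-k$. Order statistics are the lifetimes of $k$-out-of-$n$ systems. For general systems with heterogeneous components, bounds and comparisons were given by Navarro and Rychlik (2010), Samaniego and Navarro (2016) and Miziuła and Navarro (2018). Hamza et al. (2009) proved that heterogeneity improves a parallel system by a factor less than two, the data being expected maxima of iid samples rather than means. Hitczenko et al. (1998) compared moments of iterated maxima and minima of iid variables under regularity assumptions. Recent work treats order statistics with given marginals and arbitrary dependence (Lin, Sun and Wang 2026) and independent sums with given means (Ling 2026).

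The question behind this theory is how long a given system can last, on average, when only the mean lifetimes of its components are known. For iid components the answer is a one-dimensional maximum. Otherwise each component may place its mass on its own time scale, and we are not aware of an estimate that has the correct order for every system. The purpose of this paper is to give one. Let $T$ be the system lifetime, $h$ its reliability polynomial, and
$$B_1=\sup_{t>0}\;t\,h\big(\min\{1,\mu_1/t\},\dots,\min\{1,\mu_n/t\}\big).$$
We prove that
$$B_1\le \sup \mathbb ET\le C B_1,\qquad C=2+\int_0^1\frac{1-(1-u)e^{\mathrm{Li}_2(u)}}{u^2}\,du\approx 2.476, \tag{1}$$
where the supremum is over independent nonnegative components with means $\mu_1,\dots,\mu_n$, and $\mathrm{Li}_2(u)=\sum_{k\ge1}u^k/k^2$. Neither the structure nor the size of the system enters the constant. In particular, independent components with a common mean can outperform the best iid components with that mean by at most the factor $C$. The constants in (1) are optimal over the class of all systems; we do not compute the supremum exactly for each individual system.

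Section 2 proves an inequality for the hazard transform and uses it to characterize the possible lifetime distributions in the independent case. Section 3 contains the main bound, for convex functions of the lifetime, under an assumption on conditional means. Section 4 deduces (1) and treats moments of order at most one. Section 5 shows that no universal constant exists for higher moments, and finds the exact order of the loss for equal means.

## 2 Distribution bounds in the independent case

A system is specified by a nonempty family $\mathcal P$ of nonempty subsets of $\{1,\dots,n\}$, its path sets. If the component lifetimes are nonnegative random variables (rv's) $X_1,\dots,X_n$, the system lifetime is
$$T=\max_{P\in\mathcal P}\ \min_{i\in P}X_i .$$
After deleting irrelevant components, these are the coherent systems of Barlow and Proschan (1975). Taking all sets of size $n+1-k$ gives $T=X_{k:n}$.

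Call a set *working* if it contains a path set. Let $h(p_1,\dots,p_n)$ be the probability that a random set, containing each $i$ independently with probability $p_i$, is working. The function $h$ is nondecreasing and affine in each argument. Given $\mu_1,\dots,\mu_n\in(0,\infty)$, put, for $t>0$,
$$u_i(t)=\min\{1,\mu_i/t\},\qquad H(t)=h(u_1(t),\dots,u_n(t)),\qquad W(t)=-t\log(1-H(t)).$$
We call $H$ the *Markov bound* and $W$ the *profile* of the system. For $\alpha>0$ let
$$B_\alpha=\sup_{t>0}t^\alpha H(t),\qquad M_\alpha=\sup \mathbb ET^\alpha ,$$
the last supremum being over independent $X_i\ge0$ with $\mathbb EX_i=\mu_i$.

For such rv's, $\mathbb P(T>t)\le H(t)$. If $X_i$ equals $\max\{t,\mu_i\}$ with probability $u_i(t)$ and $0$ otherwise, then $\mathbb P(T\ge t)=H(t)$. Hence
$$B_\alpha\le M_\alpha . \tag{2}$$
The bound $H(t)$ cannot be approached for all $t$ at once; indeed $\int_0^\infty H$ may be infinite. Theorem 1 below identifies the obstruction.

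For $x\in[0,\infty]^n$, let $S_x$ contain each $i$ independently with probability $1-e^{-x_i}$. The union of independent copies of $S_x$ and $S_y$ is distributed as $S_{x+y}$. Define
$$\eta(x)=-\log \mathbb P(S_x\text{ is not working})=-\log\big(1-h(1-e^{-x_1},\dots,1-e^{-x_n})\big).$$
This is the hazard transform of the dual system (Esary, Marshall and Proschan 1970). The first lemma is the inequality behind the closure theorem of Birnbaum, Esary and Marshall (1966). We recall its proof from Barlow and Proschan (1975, Chapter 4).

**Lemma 1.** *If a family $\mathcal D$ of subsets of $\{1,\dots,n\}$ is closed under taking subsets, then*
$$\mathbb P(S_x\in\mathcal D)^\theta\le \mathbb P(S_{\theta x}\in\mathcal D),\qquad 0<\theta\le1 .$$
*In particular, $\eta(\theta x)\le\theta\eta(x)$.*

**Proof.** For $0\le a\le b$ and $0\le\lambda\le1$, concavity gives $(\lambda b+(1-\lambda)a)^\theta-(\lambda b)^\theta\le a^\theta-(\lambda a)^\theta$. That is,
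$$(\lambda b+(1-\lambda)a)^\theta\le\lambda^\theta b^\theta+(1-\lambda^\theta)a^\theta . \tag{3}$$
Apply this with $\lambda=e^{-x_n}$, where $b$ and $a$ are the probabilities of $\{S_x\in\mathcal D\}$ when the element $n$ is forced to be absent and present, respectively. Induction on $n$ completes the proof. $\square$

Esary, Marshall and Proschan showed that $\eta$ is superadditive. We need to add arbitrarily small multiples of a vector, and this is possible when the vectors are ordered. The proof uses unions of independent random sets, as in Bollobás and Thomason (1987).

**Lemma 2.** *If $x,y\in[0,\infty]^n$ and $y\le x$ coordinatewise, then*
$$\eta(x+\theta y)\ge\eta(x)+\theta\eta(y)\qquad\text{for all }\theta>0 .$$

**Proof.** Write $x=x'+y$ with $x'\in[0,\infty]^n$. Let $\mathcal D$ be the family of non-working sets, and put $\mathcal D_A=\{S:S\cup A\in\mathcal D\}$. Each $\mathcal D_A$ is closed under taking subsets and is contained in $\mathcal D$. By Lemma 1,
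$$\mathbb P(S_{(1+\theta)y}\in\mathcal D_A)\le \mathbb P(S_y\in\mathcal D_A)^{1+\theta}\le \mathbb P(S_y\in\mathcal D_A)\,\mathbb P(S_y\in\mathcal D)^\theta .$$
Averaging over $A$, distributed as $S_{x'}$, gives $e^{-\eta(x+\theta y)}\le e^{-\eta(x)}e^{-\theta\eta(y)}$. $\square$

Let $\mathcal V$ be the class of nonincreasing, right-continuous functions $V:(0,\infty)\to[0,\infty]$ that are not identically infinite. Lemma 1, with $\theta=t/t'$ for $t<t'$, shows that
$$V_1,\dots,V_n\in\mathcal V\quad\Longrightarrow\quad t\,\eta\big(V_1(t)/t,\dots,V_n(t)/t\big)\in\mathcal V. \tag{4}$$
Since $-t\log(1-u_i(t))$ belongs to $\mathcal V$, so does every profile $W$.

For a distribution function (df) $F$ on $[0,\infty)$ with finite mean, put $L=-\log F$ and
$$K_F(t)=tL(t)+\int_t^\infty L(v)\,dv .$$
Then $K_F\in\mathcal V$ and $K_F(\infty)=0$. In the opposite direction, for $V\in\mathcal V$ define
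$$L_V(t)=\frac{V(t)}t-\int_t^\infty\frac{V(b)}{b^2}\,db,\qquad F_V=e^{-L_V},$$
with $L_V(t)=\infty$ when $V(t)=\infty$. Let $b_V(w)=\sup\{t:V(t)>w\}$, with $\sup\emptyset=0$, so that $b_V(w)>t$ if and only if $V(t)>w$. Fubini's theorem gives
$$L_V(t)=\int_0^{V(t)}\frac{dw}{b_V(w)} , \tag{5}$$
and hence $F_V$ is a df on $[0,\infty)$.

We shall also use the identity
$$z(\infty)+\int_v^\infty\Big(\frac{z(t)}t-\int_t^\infty\frac{z(b)}{b^2}\,db\Big)dt=v\int_v^\infty\frac{z(b)}{b^2}\,db , \tag{6}$$
valid for bounded Borel $z$ on $[v,\infty)$ having a limit at infinity. It holds because the right side tends to $z(\infty)$ as $v\to\infty$, and its derivative is minus the outer integrand. With $z=V$, it shows that $F_V$ has finite mean and that $K_{F_V}=V-V(\infty)$. Also $F_{K_F}=F$, because $\int_t^\infty K_F(b)b^{-2}db=t^{-1}\int_t^\infty L$ whenever $L(t)<\infty$.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent nonnegative rv's with $\mathbb EX_i\le\mu_i$. For every system, the df $F$ of $T$ satisfies $K_F\le W$; that is,*
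$$F(t)\exp\Big(\frac1t\int_t^\infty\log F(v)\,dv\Big)\ge1-H(t),\qquad t>0. \tag{7}$$

**Proof.** Let $F_i$ be the df of $X_i$ and $L_i=-\log F_i$. We first show that
$$K_{F_i}(t)/t\le-\log(1-u_i(t)). \tag{8}$$
Write $R=1-F_i$ and $p=R(t)$. We may assume that $t>\mu_i$ and $p>0$; then $p<1$. Convexity of $-\log(1-r)$ gives $L_i(v)\le L_i(t)R(v)/p$ for $v\ge t$. Thus $K_{F_i}(t)/t\le\gamma L_i(t)$, where
$$\gamma=\frac1{tp}\Big(tp+\int_t^\infty R\Big)\ge1,\qquad \gamma p\le\mu_i/t .$$
Bernoulli's inequality $(1-p)^\gamma\ge1-\gamma p$ now proves (8).

Put $\mathbf L=(L_1,\dots,L_n)$. By independence, $L(v):=-\log F(v)=\eta(\mathbf L(v))$. Fix $\theta>0$ and set
$$x^{(0)}=\mathbf L(t),\qquad x^{(j)}=x^{(j-1)}+\theta\,\mathbf L(t+j\theta t).$$
Since $\mathbf L(t+j\theta t)\le x^{(j-1)}$, Lemma 2 applies at each step. Moreover, the $i$th coordinate of $x^{(J)}$ is at most $K_{F_i}(t)/t$, because $L_i$ is nonincreasing. By (8),
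$$L(t)+\theta\sum_{j=1}^JL(t+j\theta t)\le\eta(x^{(J)})\le W(t)/t .$$
Let $J\to\infty$ and then $\theta\to0$. $\square$

Inequality (7) is the only restriction on the law of $T$, in the following sense. We write $W_N\to V$ for convergence in $[0,\infty]$ at every continuity point of $V$.

**Theorem 2.** *Let $V\in\mathcal V$, and let $F$ be a df on $[0,\infty)$ with finite mean. The following are equivalent.*

(i) $K_F\le V$.

(ii) *There is a sequence of systems with independent components whose profiles satisfy $W_N\to V$ and whose lifetimes $T_N$ converge in law to $F$.*

*In (ii) the systems can be chosen series-parallel, with all components of the $N$th system having the same mean and at most two values each.*

**Proof.** If (ii) holds, Theorem 1 and Fatou's lemma give $K_F\le V$ at the common continuity points of $F$ and $V$. Right-continuity gives (i).

Assume (i). Write $b_F$ for $b_{K_F}$; it is finite on $(0,\infty)$, and $b_F\le b_V$. Let $\varepsilon=1/N$ and, for $j=1,\dots,N^2$, put
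$$a_j=\max\{\varepsilon,b_F(j\varepsilon)\},\qquad c_j=\varepsilon+\max\big\{a_j,\min\{b_V(j\varepsilon),N\}\big\}.$$
The system is a parallel connection of $N^2$ modules. Module $j$ is a single component in series with a *gate*. The gate is a series connection of $m_j=\lceil(1-\varepsilon/c_j)^{-k}\rceil$ blocks, each consisting of $k$ components in parallel. (This is a standard way to produce a sharp threshold; cf. Moore and Shannon 1956.) Every component of module $j$ equals $a_j$ with probability $\varepsilon/a_j$ and $0$ otherwise, so all means equal $\varepsilon$.

When its components work with probability $p$, gate $j$ works with probability $(1-(1-p)^k)^{m_j}$. As $k\to\infty$, this tends to $1$ for $p>\varepsilon/c_j$ and to $0$ for $p<\varepsilon/c_j$. Since $a_j<c_j$, it follows that, for $t>\varepsilon$ different from all the $c_j$,
$$\mathbb P(T\le t)\to\prod_{j:\,a_j>t}\Big(1-\frac{\varepsilon}{a_j}\Big),\qquad 1-H(t)\to\Big(1-\frac\varepsilon t\Big)^{\#\{j:\,c_j>t\}} .$$

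Now fix $t$ and let $N\to\infty$. For $2\varepsilon<t<N$, the condition $a_j>t$ means $j\varepsilon<K_F(t)$, and $c_j>t$ means $j\varepsilon<V(t-\varepsilon)$. Minus the logarithm of the first limit is therefore $1+O(\varepsilon/t)$ times a Riemann sum of the monotone function $1/b_F$, and it converges to
$$\int_0^{K_F(t)}\frac{dw}{b_F(w)}=-\log F(t)$$
by (5). The second limit converges to $e^{-V(t)/t}$ at continuity points of $V$.

Choose a countable dense set of such points avoiding the $c_j$ for all $N$. If $k=k(N)$ grows fast enough, both convergences hold on this set. Monotonicity extends them to all continuity points. $\square$

## 3 Moment bounds in the independent and in the dependent case

In this section independence is replaced by the weaker assumption
$$X_i\ge0,\qquad \mathbb E(X_i\mid X_1,\dots,X_{i-1})\le\mu_i\ \text{ a.s.},\qquad i=1,\dots,n. \tag{9}$$
After division by the $\mu_i$, these are the sequential e-variables of Vovk and Wang (2021). The functions $H$ and $W$ are defined as before. For $V\in\mathcal V$ and $s\ge0$ put
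$$Q_s(V)=V(\infty)+\int_s^\infty(1-F_V(t))\,dt .$$
This is finite and continuous in $s$. We prove two properties of $Q_s$, and then use it to build a supermartingale.

**Lemma 3.** *If $V^0,V^1\in\mathcal V$ and $V^0\le V^1$, then $Q_s(V^0)\le Q_s(V^1)$ for all $s\ge0$.*

**Proof.** Write $F^j,L^j$ for $F_{V^j},L_{V^j}$, and let $t_1=\inf\{t:V^1(t)<\infty\}$. Since $F^1=0$ on $(0,t_1)$, it suffices by continuity to consider $s>t_1$. On $[s,\infty)$ we have $F^1-F^0\le F^1(L^0-L^1)$, and $F^1(t)=\pi([s,t])$ for a probability measure $\pi$ on $[s,\infty)$. By Fubini's theorem and (6),
$$Q_s(V^0)-Q_s(V^1)\le\int\Big(v\int_v^\infty\frac{V^0(b)-V^1(b)}{b^2}\,db\Big)\pi(dv)\le0 .\qquad\square$$

**Lemma 4.** *Let $V^0\le V^1$ belong to $\mathcal V$ and coincide on $[x,\infty)$, where $x>0$. For $\sigma\ge0$ define $V_\sigma$ by*
$$e^{-V_\sigma(t)/t}=e^{-\sigma/t}e^{-V^0(t)/t}+(1-e^{-\sigma/t})e^{-V^1(t)/t}.$$
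*Then $V_\sigma\in\mathcal V$ and, for all $s\ge0$,*
$$Q_s(V_\sigma)\ge e^{-\sigma/x}Q_s(V^0)+(1-e^{-\sigma/x})Q_s(V^1). \tag{10}$$

**Proof.** For $t<t'$, inequality (3) with $\theta=t/t'$ and the monotonicity of $V^0,V^1$ give $e^{-V_\sigma(t)/t'}\le e^{-V_\sigma(t')/t'}$. Also $V^0\le V_\sigma\le\min\{V^1,V^0+\sigma\}$. Thus $V_\sigma\in\mathcal V$.

Let $t_0=\inf\{t:V^0(t)<\infty\}$. The df's associated with $V^0,V^1,V_\sigma$ all vanish on $(0,t_0)$, and they coincide on $[x,\infty)$. So it suffices to consider $t_0<s<x$. Write $F_\sigma$ and $F^1$ for the df's of $V_\sigma$ and $V^1$. For $t\ge s$, direct differentiation gives
$$\frac{\partial V_\sigma(t)}{\partial\sigma}=z(t):=1-e^{-(V^1(t)-V_\sigma(t))/t}\in[0,1],$$
and $z=0$ on $[x,\infty)$. Since this derivative is bounded, we may differentiate under the integral signs:
$$\frac{d}{d\sigma}Q_s(V_\sigma)=\int_s^xF_\sigma(t)\Big(\frac{z(t)}t-\int_t^x\frac{z(b)}{b^2}\,db\Big)dt . \tag{11}$$

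Put $G(t)=\exp\big(\int_t^xz(b)\,db/b\big)$. If $V^1(t)<\infty$, then
$$F^1(t)=F_\sigma(t)(1-z(t))\exp\Big(-\int_t^x\log(1-z(b))\,\frac{db}b\Big)\ge F_\sigma(t)(1-z(t))G(t).$$
If $V^1(t)=\infty$, then $z(t)=1$ and the inequality is trivial. Combining it with (11), we obtain
$$x\frac d{d\sigma}Q_s(V_\sigma)-\big[Q_s(V^1)-Q_s(V_\sigma)\big]\ge\int_s^xF_\sigma(t)D(t)\,dt, \tag{12}$$
where
$$D(t)=x\Big(\frac{z(t)}t-\int_t^x\frac{z(b)}{b^2}\,db\Big)-1+(1-z(t))G(t).$$

We have $(tG(t))'=(1-z(t))G(t)$ almost everywhere. Hence, by (6), for $s\le v\le x$,
$$\int_v^xD(t)\,dt=v\Big(1+x\int_v^x\frac{z(b)}{b^2}\,db-G(v)\Big).$$
This is nonnegative, because $G(v)=1+\int_v^xG(b)z(b)\,db/b$ and $G(b)\le x/b$. Since $F_\sigma$ is nonnegative and nondecreasing, the right side of (12) is nonnegative too.

Therefore $e^{\sigma/x}[Q_s(V^1)-Q_s(V_\sigma)]$ is nonincreasing in $\sigma$. Comparison with its value at $\sigma=0$ gives (10). $\square$

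We can now state the main result.

**Theorem 3.** *Let $\phi:[0,\infty)\to[0,\infty)$ be convex with $\phi(0)=0$. For $V\in\mathcal V$ put*
$$\Phi(V)=\int_0^\infty\phi'(t)(1-F_V(t))\,dt+V(\infty)\,\phi'(\infty),$$
*with the convention $0\cdot\infty=0$.*

(i) *For every system, and all rv's satisfying (9),*
$$\mathbb E\phi(T)\le\Phi(W). \tag{13}$$

(ii) *The bound is best possible in the following sense. For every $V\in\mathcal V$ there are series-parallel systems, each having independent components with a common mean, such that $W_N\to V$ and $\liminf_N\mathbb E\phi(T_N)\ge\Phi(V)$.*

**Proof.** Write $\phi(x)=\int(x-s)_+\,\kappa(ds)$, with $\kappa$ a measure on $[0,\infty)$. Then $\Phi(V)=\int Q_s(V)\,\kappa(ds)$.

(i) It suffices to show that $\mathbb E(T-s)_+\le Q_s(W)$ for a fixed $s\ge0$. For $0\le i\le n$ and $x_1,\dots,x_i\ge0$, define
$$W_{x_1,\dots,x_i}(t)=-t\log\Big(1-h\big(\mathbf 1_{\{x_1>t\}},\dots,\mathbf 1_{\{x_i>t\}},u_{i+1}(t),\dots,u_n(t)\big)\Big).$$
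These functions belong to $\mathcal V$ by (4). Put $Y_i=Q_s(W_{X_1,\dots,X_i})$, so that $Y_0=Q_s(W)$. The function $W_{X_1,\dots,X_n}$ is infinite on $(0,T)$ and zero afterwards, so $Y_n=(T-s)_+$. We show that $(Y_i)$ is a supermartingale.

Fix $i$ and $x_1,\dots,x_{i-1}$, and write
$$\mu=\mu_i,\qquad Q=Q_s(W_{x_1,\dots,x_{i-1}}),\qquad q(x)=Q_s(W_{x_1,\dots,x_{i-1},x}).$$
By Lemma 3, $q(a)\le Q$ for $a\le\mu$. Let $0\le a<\mu<x$ and $p=(\mu-a)/(x-a)$, so that $p\le\mu/x<1$. Apply Lemma 4 with
$$V^0=W_{x_1,\dots,x_{i-1},a},\qquad V^1=W_{x_1,\dots,x_{i-1},x},\qquad e^{-\sigma/x}=1-p .$$
Since $h$ is affine in its $i$th argument, $V_\sigma$ is obtained from $W_{x_1,\dots,x_{i-1}}$ by replacing $u_i(t)$ with
$$r(t)=\begin{cases}1,&t<a,\\ 1-(1-p)^{x/t},&a\le t<x,\\ 0,&t\ge x.\end{cases}$$
Bernoulli's inequality gives $1-(1-p)^{x/t}\le px/t\le\mu/t$ for $t<x$. Hence $r\le u_i$, and Lemmas 3 and 4 yield $(1-p)q(a)+pq(x)\le Q$. Equivalently,
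$$\frac{q(x)-Q}{x-\mu}\le\frac{Q-q(a)}{\mu-a}.$$
Let $c\in[0,\infty)$ be the infimum of the right side over $a\in[0,\mu)$. Then $q(x)\le Q+c(x-\mu)$ for every $x\ge0$. By (9), $\mathbb E(Y_i\mid X_1,\dots,X_{i-1})\le Y_{i-1}$, and (i) follows.

(ii) For $A$ with $V(A)<\infty$, let $V^A$ equal $V$ on $(0,A)$ and $0$ on $[A,\infty)$. The df $F=F_{V^A}$ satisfies $K_F=V^A\le V$. Theorem 2 and Fatou's lemma therefore give systems of the required type with $W_N\to V$ and $\liminf_N\mathbb E\phi(T_N)\ge\Phi(V^A)$.

Put $\delta_A=\int_A^\infty V(b)b^{-2}db$. On $(0,A)$ we have $F=e^{-\delta_A}F_V$. Since $A\delta_A\to V(\infty)$,
$$Q_s(V^A)=\int_s^A(1-F_V)+(1-e^{-\delta_A})\int_s^AF_V\ \longrightarrow\ Q_s(V),\qquad A\to\infty .$$
By Fatou's lemma, $\liminf_A\Phi(V^A)\ge\Phi(V)$. A diagonal choice completes the proof. $\square$

**Remark 1.** The ingredients of (13) are explicit. The limit $W(\infty)$ is the sum of the $\mu_i$ for which $\{i\}$ is a path set, and
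$$F_W(t)=(1-H(t))\exp\Big(-\int_t^\infty\log(1-H(b))\,\frac{db}b\Big)$$
when $H(t)<1$, while $F_W(t)=0$ otherwise. In particular, if $\alpha>1$ and no path set is a singleton, then $\mathbb ET^\alpha\le\alpha\int_0^\infty t^{\alpha-1}(1-F_W(t))\,dt$.

**Remark 2.** Theorem 1 itself fails under (9). Let $T=\max\{X_1,X_2\}$ and $\mu_1=\mu_2=1/2$, with $X_1$ uniform on $\{0,1\}$. Given $X_1=0$, let $X_2$ be uniform on $\{0,1\}$. Given $X_1=1$, let $X_2$ equal $2$ with probability $1/4$ and $0$ otherwise. Then $K_F(1-)=\log4+\log(8/7)$, whereas $W(1-)=\log4$.

## 4 The mean lifetime and the comparison with the iid case

**Theorem 4.** *Let $C$ be the constant in (1). For every system and all rv's satisfying (9), $\mathbb ET\le CB_1$. In particular,*
$$B_1\le M_1\le CB_1 .$$
*The constant $C$ cannot be lowered, even for series-parallel systems whose components are independent and have a common mean.*

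**Proof.** We have $0<B_1\le\sum\mu_i$. By scaling, assume that $B_1=1$. Then $H(t)\le\min\{1,1/t\}$, so $W\le V_*$, where $V_*(t)=\infty$ for $t\le1$ and $V_*(t)=-t\log(1-1/t)$ for $t>1$. Here $V_*(\infty)=1$ and
$$F_{V_*}(t)=(1-1/t)\,e^{\mathrm{Li}_2(1/t)},\qquad t>1 .$$
Theorem 3(i) and Lemma 3 give
$$\mathbb ET\le Q_0(V_*)=2+\int_1^\infty(1-F_{V_*}(t))\,dt=C .$$
The lower bound is (2).

By Theorem 3(ii), there are systems of the stated type with $W_N\to V_*$ and $\liminf\mathbb ET_N\ge C$. Their Markov bounds $H_N$ are monotone and converge to the continuous function $\min\{1,1/t\}$. Hence $\sup_{t\le A}tH_N(t)\to1$ for every $A>1$. For $t\ge A$ we have
$$tH_N(t)\le W_N(t)\le W_N(A)\to V_*(A),$$
and $V_*(A)\to1$ as $A\to\infty$. Thus $\sup_ttH_N(t)\to1$, which proves that $C$ is best possible. $\square$

**Remark 3.** For numerical purposes, $C=3-\sum_{k\ge2}\beta_k/(k(k-1))$. Here the $\beta_k$ are the Taylor coefficients of $e^{\mathrm{Li}_2(u)}$, given by $\beta_0=1$ and $k\beta_k=\sum_{j=1}^k\beta_{k-j}/j$. The lower constant in Theorem 4 is attained by a single component with mean one. Its Markov bound, $\min\{1,1/t\}$, is also the limit of the Markov bounds of the systems that approach $C$.

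Suppose now that all means equal $\mu$, and write $h(p)=h(p,\dots,p)$. Then $B_\alpha=\mu^\alpha\sup_{0<p\le1}h(p)/p^\alpha$. Corollary 2 of Papadatos (2021) states that $\alpha\int_0^\infty t^{\alpha-1}R(t)^\alpha dt\le\mu^\alpha$ for $\alpha>1$ and every reliability function $R$ with mean $\mu$; for $\alpha=1$ equality holds. Consequently, iid components satisfy $\mathbb ET^\alpha\le B_\alpha$ for $\alpha\ge1$. The rv's used for (2) are iid in this case, so
$$B_\alpha=\sup\{\mathbb ET^\alpha: X_1,\dots,X_n\text{ iid, nonnegative, with mean }\mu\},\qquad\alpha\ge1. \tag{14}$$

**Corollary 1.** *In any system, independent nonnegative components with a common mean give a mean lifetime at most $C$ times the supremum over iid nonnegative components with that mean. No smaller constant works for all systems.*

A single value of $H$ already determines the order of $M_1$. The function $H$ is continuous, equals $1$ near zero and tends to $0$. Since $W\in\mathcal V$, it is strictly decreasing wherever $H<1$. So there is a unique $m$ with $H(m)=1/2$. For equal means, $m=\mu/p_c$, where $h(p_c)=1/2$.

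**Theorem 5.** *For every system and every $\alpha\in(0,1]$,*
$$\tfrac12m^\alpha\le B_\alpha\le M_\alpha\le\big((1+\log2)\,m\big)^\alpha .$$
*In particular, $M_\alpha\le2(1+\log2)^\alpha B_\alpha$. The last bound in the display holds for $\mathbb ET^\alpha$ under (9) as well. For $\alpha=1$, the constants $1/2$ and $1+\log2$ are best possible over all systems.*

**Proof.** The lower bounds follow from $m^\alpha H(m)\le B_\alpha$ and (2). By scaling, assume that $m=1$. Let $V$ be infinite on $(0,1)$ and equal to $\log2$ on $[1,\infty)$. Then $W\le V$, and $F_V$ is degenerate at $1$. Hence $\mathbb ET\le Q_0(V)=1+\log2$, and Jensen's inequality gives the bound for $\alpha<1$.

For a single component, $m=2\mu$ and $M_1=\mu$, so $1/2$ is attained. For the systems that Theorem 3(ii) associates with $V$, we have $H_N(t)\to1$ for $t<1$ and $H_N(t)\to1-2^{-1/t}<1/2$ for $t>1$. Thus $m_N\to1$, while $\liminf\mathbb ET_N\ge1+\log2$. $\square$

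**Example 1.** The inequality $B_1\le M_1$ can be strict even for order statistics. Let $T=X_{3:4}$, with means $1,1,\delta,\delta$ and $0<\delta\le1/5$. For $u=1/t\le1$,
$$tH(t)\le u\big(1+4\delta(1-u)+\delta^2(1-u)^2\big)\le u(2-u)\le1,$$
so $B_1=1$. Taking $X_1=X_2=1$ and independent $X_3,X_4$ with values in $\{0,2\}$ gives $\mathbb ET=1+\delta^2/4$.

**Example 2.** Assumption (9) cannot be replaced by bounds on the unconditional means. Connect in series $k$ blocks, each consisting of $k$ parallel components with mean one. Then $p_c=1-(1-2^{-1/k})^{1/k}\sim(\log k)/k$, so Theorem 5 shows that $M_1$ has order $k/\log k$. Now choose one of $k$ disjoint minimal path sets at random, give its components lifetime $k$, and give all the others lifetime $0$. All means are one, and $T=k$.

## 5 Moments of order greater than one

For iid components, (14) has the same form for every $\alpha\ge1$. For general systems with heterogeneous components, $\alpha=1$ is the last exponent with a universal constant.

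Consider systems with equal means. Then $B_\alpha$ is finite exactly when every path set has at least $\alpha$ elements; otherwise $M_\alpha=\infty$ by (2). For $n\ge\alpha$, let $\rho_\alpha(n)$ be the supremum of $M_\alpha/B_\alpha$ over all such systems with at most $n$ components and $B_\alpha<\infty$. By (14), this is the largest gain of independent over iid components.

**Theorem 6.** *For every $\alpha>1$ there are positive constants $c_\alpha$ and $c'_\alpha$ such that*
$$c_\alpha\log n\le\rho_\alpha(n)\le c'_\alpha\log n,\qquad n\ge\alpha .$$

**Proof.** Take $\mu=1$ and $d=\lfloor\alpha\rfloor+1$.

*Upper bound.* Consider a system with $n\ge\alpha$ components and $1\le B_\alpha<\infty$. Write $T=\max\{T',T''\}$, where $T'$ is formed from the path sets of size exactly $\alpha$, and $T''$ from those of size at least $d$. An empty maximum is zero.

The number of path sets of size $\alpha$ is $\lim_{p\to0}h(p)/p^\alpha\le B_\alpha$. For each such set $P$ we have $(\min_{i\in P}X_i)^\alpha\le\prod_{i\in P}X_i$, as in Theorem 1 of Papadatos (2021). Hence $\mathbb E(T')^\alpha\le B_\alpha$.

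The reliability polynomial $h_2\le h$ of $T''$ has the form $\sum_{j\ge d}A_jp^j(1-p)^{n-j}$ with $A_j\ge0$. Since $(1-1/n)^{n-1}\ge1/e$, for $p\le1/n$ we get
$$h_2(p)\le e(np)^dh_2(1/n)\le eB_\alpha n^{d-\alpha}p^d .$$
Thus $\mathbb P(T''>t)$ is at most $B_\alpha t^{-\alpha}$ on $[1,n]$, and at most $eB_\alpha n^{d-\alpha}t^{-d}$ on $[n,\infty)$. Integration gives
$$M_\alpha\le B_\alpha\Big(2+\alpha\log n+\frac{e\alpha}{d-\alpha}\Big).$$

*Lower bound.* For an integer $J\ge1$ put
$$b=\lceil2^{J(\alpha-1)}\rceil,\qquad b_j=2^jb,\qquad w_j=\lceil b\,2^{-j(\alpha-1)}\rceil .$$
For $j=1,\dots,J$, module $j$ is a series connection of $d+1$ parallel blocks. One block has $w_j$ components and the others have $b_j$ components each. The modules are connected in parallel. The total number $n_J$ of components is at most $J(d+1)2^Jb$, so $\log n_J=O_\alpha(J)$.

Since $w_j\le2b^\alpha b_j^{1-\alpha}$, the union bound gives
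$$t^\alpha H(t)\le t^\alpha\sum_{j=1}^J\frac{w_j}t\min\Big\{1,\frac{b_j}t\Big\}^d\le2b^\alpha\sum_{j=1}^J\min\Big\{\Big(\frac t{b_j}\Big)^{\alpha-1},\Big(\frac{b_j}t\Big)^{d+1-\alpha}\Big\}.$$
Both exponents are positive and the $b_j$ grow geometrically. Hence $B_\alpha=O_\alpha(b^\alpha)$.

Let each component of module $j$ equal $b_j$ with probability $1/b_j$ and $0$ otherwise. As $w_j/b_j\ge2^{-j\alpha}$,
$$\mathbb P(T\ge b_j)\ge(1-e^{-w_j/b_j})(1-e^{-1})^d\ge(1-e^{-1})^{d+1}2^{-j\alpha}.$$
Therefore, with $b_0=b$,
$$\mathbb ET^\alpha\ge\sum_{j=1}^J(b_j^\alpha-b_{j-1}^\alpha)\,\mathbb P(T\ge b_j)\ge(1-2^{-\alpha})(1-e^{-1})^{d+1}J\,b^\alpha .$$
So $M_\alpha/B_\alpha$ is at least a positive constant times $J$. For large $n$, take the largest $J$ with $n_J\le n$. The remaining values of $n$ are covered by $\rho_\alpha(n)\ge1$. $\square$
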